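# Phase transitions and optimal windows in the extraction of common signal subspaces

Claude

*Autonomous unpublished manuscript*

Multichannel Singular Spectrum Analysis (MSSA) estimates the common signal subspace of $m$ series of length $N$ from the leading singular vectors of an $L\times mK$ block-Hankel matrix, $K=N-L+1$. We study it for signals of fixed rank in independent Gaussian white noises. We assume that $\min(L,K)\to\infty$ and put no other restriction on $m$ or $L$.

Away from a threshold, we find the limit in probability of the largest principal angle between the perturbed and unperturbed subspaces. Depending on the window, the transition at the threshold is continuous, is a partial jump, or is a jump from orthogonality to exact extraction. An explicit criterion of asymptotic extraction follows.

For sums of separated harmonics we find the signal level below which every estimator fails, and we describe all windows with which MSSA attains this level. The windows $N/\ln N\ll N-L\ll N$ attain it for any number of channels. The window $L\sim N/2$ never does.

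AMS 2000 subject classifications: Primary 62M15, 60B20; secondary 65F15.

Keywords and phrases: Signal subspace methods, Block-Hankel random matrices, Window length, Phase transition.

## 1. INTRODUCTION

Consider $m$ real series $x^{(i)}_t+\delta e^{(i)}_t$, $0\le t<N$. Their $L\times K$ Hankel matrices, placed side by side, form the matrix $\mathbf H(\delta)=\mathbf H+\delta\mathbf E$ with $\mathbf E=(\mathbf E_1:\ldots:\mathbf E_m)$. Let $d=\operatorname{rank}\mathbf H$. Denote by $\mathbf P_0^\perp$ the projection on the column space of $\mathbf H$, and by $\mathbf P_0^\perp(\delta)$ the projection on the span of $d$ leading left singular vectors of $\mathbf H(\delta)$. The largest principal angle $\Theta$ between these spaces satisfies $\sin\Theta=\|\mathbf P_0^\perp(\delta)-\mathbf P_0^\perp\|$.

Nekrutkin and Vasilinetc [1], continuing [2], gave sufficient conditions for $\Theta\to0$ for three families of signals and a fixed $m$. In the atmospheric applications that motivate [1], the number of channels may exceed the length of the series. We ask exactly when extraction takes place, what the angle is when it does not, and whether another method could extract a weaker signal.

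Our assumptions are as follows. The matrix $\mathbf H$ is non-random, $d$ is fixed, and $\min(L,K)\to\infty$. The signal, $m$, $L$ and $\delta>0$ may depend on $N$ in any way. Except in Proposition 3.1, the $e_t^{(i)}$ are independent standard Gaussian variables. Put
$$n=mK,\qquad M=\min(L,K),\qquad \ell=\ln M,\qquad \kappa=\frac{L}{M\ell},$$
$$\tau=L+\sqrt{nL},\qquad \gamma=M\ell+\sqrt{nM\ell}.$$
The ratio $\tau/\gamma$ lies between $\kappa$ and $\sqrt\kappa$. Let $\mu$ be the minimal positive eigenvalue of $\mathbf H\mathbf H^{\rm T}/\delta^2$, and let
$$q(\mu)=\frac{(1-nL/\mu^2)_+}{1+L/\mu}.$$

Theorem 3.1 gives a threshold $\mu_*$ such that $\cos^2\Theta$ is asymptotically $q(\mu)$ for $\mu\ge(1+\epsilon)\mu_*$ and $0$ for $\mu\le(1-\epsilon)\mu_*$. The type of the transition depends on $\kappa$.

- If $\kappa\to\infty$, it is continuous, as for noise matrices with independent entries.
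- If $\kappa\to\kappa_0\in(0,2)$, then $\cos^2\Theta$ jumps from $0$ to a value strictly between $0$ and $1$ (Corollary 4.1).
- If $\kappa\to0$, it jumps from $0$ to $1$, and $\mu_*$ is given asymptotically by the variational formula (2.3).

For $\kappa\asymp1$ we express $\mu_*$ through $\mathbb E\|\mathbf E\|^2$ but do not compute it. The criterion for $\Theta\to0$ (Theorem 3.2) is nevertheless explicit in all regimes. The behavior exactly at the threshold is not studied.

Theorem 4.1 compares MSSA with arbitrary estimators on sums of separated harmonics and lists the windows for which MSSA loses nothing, even in the constant. The usual recommendations, which were made for other criteria, are $L\approx N/2$ [3] and $L\approx mK$ [4]. The first needs at least $4/3$ of the minimal signal energy. The second is optimal only if $1\ll m\ll\ln N$.

For independent entries, the function $q$ is known from [5] and, for very elongated matrices, from [6]. The corresponding rate of convergence is in [7]. For complex Gaussian block-Hankel noise, Loubaton [8] located the spectrum when $mK\asymp L$ and $K=O(N^\alpha)$ with $\alpha<2/3$. Pham, Loubaton and Vallet [9] found the limits of singular vectors in that regime. The general inequalities of [10, 11] also apply to $\mathbf E$, but their errors contain powers of $\ln N$ and do not reach bounded $\kappa$. For one Toeplitz block of proportional dimensions, the norm was found by Sen and Virág [12] and Onatski [13].

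Several ideas are borrowed. Lemma 2.3 combines the moment comparison of [14] with index counting in the style of [15]. Localization in frequency comes from [12], and Lemma 2.4 uses the Gaussian calculus of [8]. The replacement argument in Proposition 3.1 and the truncated likelihood ratio in Theorem 4.1 are standard; see [16] and [17].

## 2. EIGENVALUES OF THE NOISE MATRIX

This section collects the facts about $Z=\mathbf E\mathbf E^{\rm T}-nI$ that are used in Section 3. Eigenvalues $\lambda_k(\cdot)$ are listed in decreasing order, and $\lambda_*=\mathbb E\lambda_1(Z)$. Positive constants $c,C$ do not depend on $N$, $m$ or $L$. We write $\chi(x)=\exp(2\pi{\rm i}x)$ and measure frequencies modulo $1$.

### 2.1 General statements

For a Hermitian matrix $T$, put $\psi(T)=-\ln\det(I-T)-\operatorname{tr}T$ if $T<I$, and $\psi(T)=\infty$ otherwise. Define
$$\Phi(T)=\inf_{\xi>0}\frac{\ell+m\psi(\xi T)}{\xi}.$$
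Let $\rho(m,x)$ be the positive root of $\rho-m\ln(1+\rho/m)=x$. It is increasing and concave in $x$.

**Lemma 2.1.** *1. The function $\Phi$ is non-negative, positively homogeneous and subadditive. It depends only on the non-zero eigenvalues, and*
$$\Phi(T)\le\ell\|T\|+\sqrt{2m\ell}\,\|T\|_F.\tag{2.1}$$
*2. For $T\ge0$, it is non-decreasing in each eigenvalue and is not less than either term on the right of (2.1). On projections of rank $k$ it equals $\rho(mk,\ell)$. Consequently,*
$$\|T\|\,\rho(m,\ell)\le\Phi(T)\le\operatorname{tr}T\cdot\rho(m,\ell).\tag{2.2}$$
*3. Let $T\ge0$, $T\ne0$, and let $\zeta$ satisfy $\ln\mathbb E\exp(\xi\zeta)=m\psi(\xi T)$. If $0<\epsilon<1/3$ and $\epsilon\ell\ge\ln(1/\epsilon)$, then*
$$\mathbb P\big(\zeta>(1+\epsilon)\Phi(T)\big)\le M^{-1-\epsilon},\qquad \mathbb P\big(\zeta>(1-3\epsilon)\Phi(T)\big)\ge M^{-1+\epsilon}.$$

*Proof.* 1. Since $\psi$ is non-negative and convex, $r(\ell+m\psi(T/r))$ is non-negative, convex and homogeneous in $(r,T)$. These properties pass to the infimum over $r$. For (2.1), use $\psi(\xi T)\le\xi^2\|T\|_F^2/(2-2\xi\|T\|)$ and optimize in $\xi$.

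2. For $T\ge0$, the function $\psi$ increases in each eigenvalue, only $\xi<1/\|T\|$ contribute, and $\psi(\xi T)\ge\xi^2\|T\|_F^2/2$. The value on projections follows because the Legendre transform of $-m\ln(1-\xi)-m\xi$ is $\rho-m\ln(1+\rho/m)$.

3. The first bound is the Chernoff inequality. For the second, note that $\zeta$ is a centered sum of independent exponential variables, so its tail function is log-concave. Choose $x$ with $\mathbb P(\zeta>x)=M^{-1+\epsilon}$. The tangent to the logarithm of the tail at $x$ gives $\xi>0$ such that $Y=\xi(\zeta-x)+(1-\epsilon)\ell$ satisfies $\mathbb P(Y>y)\le e^{-y}$ for all $y$. Hence $\mathbb Ee^{(1-\epsilon)Y}\le1/\epsilon$. With $\xi'=(1-\epsilon)\xi$ this gives
$$\xi'x\ge m\psi(\xi'T)+(1-\epsilon)^2\ell-\ln(1/\epsilon)\ge(1-3\epsilon)\xi'\Phi(T).\qquad\square$$

In particular, $\max(x,\sqrt{2mx})\le\rho(m,x)\le x+\sqrt{2mx}$.

For $u\in\mathbb C^L$, define the $K\times N$ matrix $S_u$ by $(S_ue)_j=\sum_ku_ke_{k+j}$. Then $\|S_u\|_F^2=K\|u\|^2$ and $\|S_u\|\le\|u\|_1$, so $\|S_u\|^2\le M\|u\|^2$. The matrix $T_u=S_uS_u^*$ is the Toeplitz matrix of autocorrelations of $u$. Put
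$$\Phi_*=\max\{\Phi(T_u):u\in\mathbb C^L,\ \|u\|=1\}.\tag{2.3}$$
If $u$ is the constant unit vector, then $T_u$ has entries $(1-|j-k|/L)_+$. So $\|T_u\|_F^2\ge cKM$, and the Rayleigh quotient of $T_u$ at a constant vector is at least
$$M\Big(1-\frac{M}{3\max(L,K)}\Big).\tag{2.4}$$
By Lemma 2.1, $\Phi_*\asymp\gamma$.

For a complex matrix $S$, let $\zeta(S)=\sum_{i=1}^m(\|Se^{(i)}\|^2-\|S\|_F^2)$. Thus $u^*Zu=\zeta(S_u)$.

**Lemma 2.2.** *Let $S$ and $S'$ have spectral norms at most $\sqrt{2M}$ and Frobenius norms at most $\sqrt K$, and let $\|S-S'\|\le\vartheta\sqrt M$. Then $|\Phi(SS^*)-\Phi(S'S'^*)|\le C\vartheta\gamma$, and for $x>0$*
$$\mathbb P\Big(|\zeta(S)-\zeta(S')|>C\vartheta\big(Mx+\sqrt{nMx}\big)\Big)\le2e^{-x}.$$

*Proof.* The matrix $D=S^*S-S'^*S'$ satisfies $\|D\|\le C\vartheta M$ and $\|D\|_F\le C\vartheta\sqrt{MK}$. The first claim follows from subadditivity and (2.1). The second is the Bernstein inequality for the Gaussian quadratic form with matrix $I_m\otimes\operatorname{Re}D$. □

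### 2.2 The maximal eigenvalue

**Lemma 2.3.** *1. For all $m,L,K\ge1$ we have $\mathbb E\|Z\|\le C(\tau+\gamma)$.*

*2. If $\kappa\to\infty$, then $\lambda_*\le(1+o(1))(L+2\sqrt{nL})$.*

*3. For any behavior of $\kappa$, $\lambda_1(Z)=\lambda_*+o_P(\tau+\gamma)$.*

*Proof.* Let $p$ be even. Expand $\operatorname{tr}Z^p$ over row indices $k_1,\ldots,k_p$ and column indices $(i_1,j_1),\ldots,(i_p,j_p)$, with $k_{p+1}=k_1$. The $l$-th factor is the centered product $e^{(i_l)}_{k_l+j_l}e^{(i_l)}_{k_{l+1}+j_l}$. By the Wick formula, $\mathbb E\operatorname{tr}Z^p$ is a sum over pairings $\pi$ of these $2p$ variables with no pair inside one factor. Each $\pi$ contributes the number of index sets for which paired variables have equal channels and equal times.

Each pair links two row positions and two column positions. Let $\alpha(\pi)$ and $\beta(\pi)$ be the numbers of connected classes of row and column positions. The channels can be chosen in $m^\beta$ ways. The equations $k+j=k'+j'$ define a linear space of dimension at most $p+1$, because $k_1$ and the $p$ common times determine all indices.

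Suppose that $K\le L$, and project this space on the coordinates $j$. The kernel has dimension $\alpha$, so the image has dimension at most $p+1-\alpha$. Hence there are at most $K^{p+1-\alpha}L^\alpha$ admissible solutions. If $L\le K$, projection on the coordinates $k$ gives the bound $L^{p+1-\beta}K^\beta$. In both cases
$$\mathbb E\operatorname{tr}Z^p\le M^{p+1}\sum_\pi(L/M)^{\alpha(\pi)}(n/M)^{\beta(\pi)}\le M^{p+1}\,\mathbb E\operatorname{tr}(GG^{\rm T}-n_0I)^p.$$
Here $G$ is an $L_0\times n_0$ matrix of independent standard Gaussian entries, with $L_0=\lceil L/M\rceil$ and $n_0=\lceil n/M\rceil$. The last step is the Wick formula for $G$.

With probability at least $1-2e^{-x^2/2}$, the square roots of all eigenvalues of $GG^{\rm T}$ lie within $\sqrt{L_0}+x$ of $\sqrt{n_0}$ [18, Theorem II.13]. Therefore
$$\mathbb E\|Z\|\le(2L)^{1/p}M\Big[2\sqrt{n_0}\big(\sqrt{L_0}+C\sqrt p\big)+\big(\sqrt{L_0}+C\sqrt p\big)^2\Big].$$
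Note that $\ln L=\ell+\ln(L/M)$. The choice $p\asymp\ln(2L)$ proves assertion 1. If $\kappa\to\infty$, then $M=K$ and we can take $\ln L\ll p\ll L/K$. This proves assertion 2.

Each noise variable occurs in $\mathbf E$ at most $M$ times. The Poincaré inequality thus gives
$$\operatorname{Var}f(\mathbf E)\le M\,\mathbb E\|\nabla f(\mathbf E)\|_F^2.\tag{2.5}$$
Hence $\operatorname{Var}\lambda_1(Z)\le4M(n+\lambda_*)\le C(\tau+\gamma)^2/\ell$, which proves assertion 3. □

**Proposition 2.1.** *If $\kappa\to0$, then $\lambda_*\sim\Phi_*$.*

*Proof.* Here $\tau=o(\gamma)$. Fix $\eta\in(0,1/3)$ and put $h=\lceil\eta M\rceil$.

*Localization.* Let $L'$ be $L$ or $L+h$, and let the noise series have length $N'=L'+K-1$. For each of the $M$ frequencies $\nu\in M^{-1}\mathbb Z$, let $\mathcal V_\nu\subset\mathbb C^{L'}$ be spanned by the vectors $(\chi(fk))_k$ with $f\in L'^{-1}\mathbb Z$ and $|f-\nu|\le2/(\eta^2M)$. Then $\dim\mathcal V_\nu\le C_\eta L/M=o(\ell)$.

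For $u\in\mathbb C^{L'-h}$ with $\|u\|\le1$, put $u_\omega=h^{-1/2}\sum_{0\le p<h}\chi(\omega p)u^{[p]}$, where $u^{[p]}\in\mathbb C^{L'}$ is $u$ shifted by $p$ places. Let $y_\omega$ be the projection of $u_\omega$ on the space $\mathcal V_\nu$ with $\nu$ nearest to $\omega$. Then
$$\int_0^1\|u_\omega\|^2d\omega\le1,\qquad\int_0^1T_{u_\omega}d\omega=T_u,\qquad\int_0^1\|u_\omega-y_\omega\|^2d\omega\le\eta.\tag{2.6}$$
The first two relations follow from orthogonality of the functions $\chi(\omega p)$. For the third, write $\hat u(f)=\sum_ku_k\chi(-fk)$. We have $|\hat u_\omega(f)|^2\le|\hat u(f)|^2/(4h|f-\omega|^2)$. Integrate this over $|f-\omega|>1/(\eta^2M)$ and use the Parseval identity.

Let $\Pi_\nu$ be the projection in $\mathbb C^{N'}$ on the vectors $(\chi(-ft))_t$ with $f\in N'^{-1}\mathbb Z$ in the band $|f-\nu|\le\ell/M$. For a unit $y\in\mathcal V_\nu$ and $f$ outside this band, summation of geometric series gives $|\hat y(f)|\le(\dim\mathcal V_\nu/L')^{1/2}M/\ell$ for large $N$. The matrix $S_y$ consists of $K$ rows of a circulant with eigenvalues $\hat y(f)$. Therefore
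$$\|S_y-S_y\Pi_\nu\|\le C_\eta\sqrt M/\ell.\tag{2.7}$$
By Lemma 2.2, $\zeta(S_y)-\zeta(S_y\Pi_\nu)=o_P(\gamma)$ uniformly over any $M^2$ pairs $(y,\nu)$ satisfying (2.7).

If the band contains neither $0$ nor $1/2$, the Fourier coefficients of the noise in it are independent standard complex Gaussian variables. Then Lemma 2.1(3) applies to $\zeta(S_y\Pi_\nu)$ with $T=S_y\Pi_\nu S_y^*\le T_y$.

*Upper bound.* Take $L'=L+h$ and let $Z'$ be the corresponding noise matrix. Then $\int u_\omega^*Z'u_\omega\,d\omega=h^{-1}\sum_{p<h}u^*Z_pu$, where $Z_p$ is built like $Z$ from the series shifted by $p$. The matrix $Z_p-Z$ is a difference of two matrices distributed as $Z$ with $K$ replaced by $p$. So $\mathbb E\|Z_p-Z\|\le C(\tau+\eta\gamma)$ by Lemma 2.3. Also $\mathbb E\|Z'\|\le C\gamma$.

Choose an $\eta$-net of $M^{o(1)}$ points in the unit sphere of each $\mathcal V_\nu$. By (2.6),
$$\lambda_1(Z)\le\max_y\zeta(S_y)_++\Delta,\qquad\Delta\ge0,\quad\mathbb E\Delta\le C(\tau+\sqrt\eta\,\gamma),$$
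where $y$ runs over all nets. Only $O(\ell)$ bands contain $0$ or $1/2$. Their nets contribute $o_P(\gamma)$, by Lemma 2.2 with $S'=0$.

Deleting the last $h$ coordinates of a unit vector $y$ changes $S_y$ by at most $\sqrt h$ in norm. Hence $\Phi(T_y)\le\Phi_*+C\sqrt\eta\,\gamma$. Apply Lemma 2.1(3) with $\epsilon=\eta$ to the remaining $M^{1+o(1)}$ points, and the Markov inequality to $\Delta$. We obtain $\lambda_1(Z)\le\Phi_*+C\sqrt\eta\,\gamma$ with probability at least $1/2$ for large $N$.

*Lower bound.* Take $L'=L$. Let $u$ be a maximizer in (2.3) with its last $h$ coordinates deleted. Convexity, (2.6) and Lemma 2.2 give
$$\Phi_*-C\sqrt\eta\,\gamma\le\Phi(T_u)\le\int\Phi(T_{u_\omega})\,d\omega\le\int\Phi(T_{y_\omega})\,d\omega+C\sqrt\eta\,\gamma.$$
By homogeneity and (2.7), some unit $y$ in some $\mathcal V_\nu$ satisfies $\Phi(S_y\Pi_\nu S_y^*)\ge\Phi_*-C\sqrt\eta\,\gamma$.

Multiplication of $y_k$ by $\chi(jk/N)$, with the band shifted by $j/N$, preserves this inequality and (2.7). Choose $\lfloor M/(8\ell)\rfloor$ such shifts whose bands are disjoint and lie in $(0,1/2)$. The corresponding variables $\zeta(S_y\Pi_\nu)$ are independent. By Lemma 2.1(3), $\lambda_1(Z)\ge\Phi_*-C\sqrt\eta\,\gamma$ with probability tending to $1$.

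Lemma 2.3(3) transfers both bounds to $\lambda_*$. Since $\Phi_*\asymp\gamma$ and $\eta$ is arbitrary, the proof is finished. □

### 2.3 The resolvent

For non-random unit vectors $u$ and $v$,
$$\mathbb E\|\mathbf Ev\|^2=L,\qquad\mathbb E\|Zu\|^2\le2nL.\tag{2.8}$$
Indeed, each coordinate of $Zu$ is a sum of $m$ independent centered quadratic forms whose matrices have Frobenius norm $\sqrt K$.

**Lemma 2.4.** *Let $s\ge\tau+\gamma$, $z\in{\rm i}[4s,5s]$ and $R=(z-Z)^{-1}$. Let $w$ be the root of $z=w+L+nL/w$ with $|w|>\sqrt{nL}$. For non-random unit vectors $u,u'\in\mathbb C^L$ and $v,v'\in\mathbb C^n$, the following variables tend to $0$ in probability:*
$$s\,u^*\Big(R-\frac1{w+L}\Big)u',\qquad\sqrt s\,u^*R\mathbf Ev,\qquad v^*\Big(\mathbf E^{\rm T}R\mathbf E-\frac Lw\Big)v'.\tag{2.9}$$

*Proof.* If $\tau/s\to0$, this follows from (2.8) and $R=(I+RZ)/z$. Passing to a subsequence, we may therefore assume that $\tau\ge cs$. Then $\kappa$ is bounded below, so $M=K$ and $\varepsilon=\sqrt{K/L}\to0$.

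Put $X=\mathbf E^{\rm T}R\mathbf E$. We have $\|R\|\le1/|z|$ and $\|R\mathbf E\|^2\le(n+s)/s^2\le2/L$. Thus $\|\mathbf Ev\|/\sqrt L$, $\|Xv\|$ and $\|X^*v\|$ have bounded fourth moments. Let $P_\omega=L^{-1/2}(\chi(\omega k))_k\in\mathbb C^L$. Let $Q_{i\omega}\in\mathbb C^n$ equal $K^{-1/2}(\chi(\omega j))_j$ in block $i$ and $0$ elsewhere.

*Variances.* The differentials are
$$dR=R(d\mathbf E\,\mathbf E^{\rm T}+\mathbf E\,d\mathbf E^{\rm T})R,\qquad d(R\mathbf E)=R\,d\mathbf E\,(I+X)+R\mathbf E\,d\mathbf E^{\rm T}R\mathbf E,$$
$$dX=(I+X)\,d\mathbf E^{\rm T}R\mathbf E+\mathbf E^{\rm T}R\,d\mathbf E\,(I+X).$$
By (2.5), the three variables in (2.9) have variances $O(\varepsilon^2)$. The second has mean $0$ by the symmetry $\mathbf E\mapsto-\mathbf E$.

For a projection $\Pi$ of rank $m$, the gradient of $\operatorname{tr}\Pi X$ has norm at most $2\|R\|(\|\mathbf E\Pi\|_F+\|\mathbf E\Pi\|_F^2\|R\mathbf E\|)$, and $\mathbb E\|\mathbf E\Pi\|_F^4\le C(mL)^2$. Hence
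$$\operatorname{Var}\Big(K\sum_iQ_{i\omega}^{\rm T}X\overline Q_{i\omega}\Big)\le CK^3m^2L/s^2\le C\varepsilon^2s^2.\tag{2.10}$$

*Means.* Let $\mathbf E'$ be an independent copy of $\mathbf E$. Averaging over $\mathbf E'$ only, define
$$\mathcal S_1(Y)=\mathbb E'\,\mathbf E'Y\mathbf E'^{\rm T}=LK\sum_i\int(Q_{i\omega}^{\rm T}Y\overline Q_{i\omega})P_\omega P_\omega^*\,d\omega,$$
$$\mathcal S_2(Y)=\mathbb E'\,\mathbf E'^{\rm T}Y\mathbf E'=LK\sum_i\int(P_\omega^{\rm T}Y\overline P_\omega)Q_{i\omega}Q_{i\omega}^*\,d\omega,$$
$$\mathcal S_3(Y)=\mathbb E'\,\mathbf E'Y\mathbf E'=LK\sum_i\int(Q_{i\omega}^{\rm T}Y\overline P_\omega)P_\omega Q_{i\omega}^*\,d\omega.$$
Gaussian integration by parts gives
$$z\,\mathbb ER-I=\mathbb E\,\mathcal S_1(X)R+\mathbb E\,\mathcal S_3(\mathbf E^{\rm T}R)\mathbf E^{\rm T}R,$$
$$\mathbb EX=\mathbb E\,\mathcal S_2(R)(I+X)+\mathbb E\,\mathcal S_3(\mathbf E^{\rm T}R)^{\rm T}R\mathbf E.$$

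Since $L\int P_\omega P_\omega^*d\omega=I$ and $K\sum_i\int Q_{i\omega}Q_{i\omega}^*d\omega=I$, the functions $L|u^*P_\omega|^2$ and $K\sum_i|v^*Q_{i\omega}|^2$ are probability densities. Write $\langle\cdot\rangle_u$ and $\langle\cdot\rangle_v$ for the corresponding averages over $\omega$. The Bessel inequality yields
$$\|u^*\mathcal S_1(Y)\|^2\le\Big\langle\Big|K\sum_iQ_{i\omega}^{\rm T}Y\overline Q_{i\omega}\Big|^2\Big\rangle_u,\qquad\|v^*\mathcal S_2(Y)\|^2\le\big\langle|LP_\omega^{\rm T}Y\overline P_\omega|^2\big\rangle_v,$$
and $\|\mathcal S_3(Y)\|^2\le LK\|Y\|^2$. For $v$ supported in block $i$, it also yields $\|\mathcal S_3(Y)v\|^2\le LK\langle\|Y^{\rm T}Q_{i\omega}\|^2\rangle_v$.

So the term with $\mathcal S_3$ is $O(\varepsilon)$ in the first equation. In the second it is $O(\varepsilon L/s)$ on vectors supported in one block. Such vectors suffice, because $\mathcal S_2(\mathbb ER)$ is block diagonal, and so is $\mathbb EX$ (change the sign of one channel). Using (2.10) and the variance bound for $R$, we get, in the spectral norm,
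$$z\,\mathbb ER=I+\mathcal S_1(\mathbb EX)\mathbb ER+O(\varepsilon),\qquad\mathbb EX=\mathcal S_2(\mathbb ER)(I+\mathbb EX)+O(\varepsilon L/s).$$

The scalar matrices $1/(w+L)$ and $L/w$ solve these equations without the error terms. Let $\Delta_1$ and $\Delta_2$ be their distances from $\mathbb ER$ and $\mathbb EX$. We have $\operatorname{Im}w\ge|z|$, $\|\mathbb EX\|\le L/|z|\le1/4$, $\|\mathcal S_1\|\le n$ and $\|\mathcal S_2\|\le L$. Subtraction gives
$$|z|\Delta_1\le n(\Delta_2+L\Delta_1)/|z|+C\varepsilon,\qquad\Delta_2\le2L\Delta_1+C\varepsilon L/s.$$
Since $nL\le|z|^2/16$, it follows that $\Delta_1=O(\varepsilon/s)$ and $\Delta_2=O(\varepsilon)$. □

## 3. ON THE ANGLE BETWEEN THE SIGNAL SUBSPACES

Let $\mu_*$ be the larger root of
$$\mu_*+L+nL/\mu_*=\max\big(\lambda_*,\,L+2\sqrt{nL}\big).$$
In this section $\mathbf H$ may be any non-random matrix of rank $d$. No condition is imposed on the ratios of its singular values.

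**Theorem 3.1.** *1. In all cases $\cos^2\Theta\le q(\mu)+o_P(1)$.*

*2. If $\liminf\mu/\mu_*>1$, then $\cos^2\Theta=q(\mu)+o_P(1)$.*

*3. If $\limsup\mu/\mu_*<1$, then $\cos^2\Theta=o_P(1)$.*

*4. If $\kappa\to\infty$, then $\cos^2\Theta=q(\mu)+o_P(1)$ for any behavior of $\mu$.*

*5. If $\kappa\to0$, then $\mu_*\sim\Phi_*$ and $q(\mu_*)\to1$.*

*Proof.* Assertion 5 follows from Proposition 2.1 and $\tau=o(\Phi_*)$.

For the rest, take $\delta=1$ and $s=\tau+\gamma+\mu$. Divide $\mathbf H$ and $\mathbf E$ by $\sqrt s$, and $Z$ by $s$. Write the SVD $\mathbf H=U\Sigma V^{\rm T}$, and put $\widehat{\mathbf P}=\mathbf P_0^\perp(\delta)$ and $A=(\mathbf H+\mathbf E)(\mathbf H+\mathbf E)^{\rm T}-(n/s)I$. Then $\cos^2\Theta$ is the minimal eigenvalue of $U^{\rm T}\widehat{\mathbf P}U$. The Weyl inequalities for singular values give
$$\lambda_{d+1}(A)\le\lambda_1(Z),\qquad\lambda_d(A)\ge\lambda_{2d}(Z).\tag{3.1}$$

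It suffices to consider subsequences along which
$$L/s\to a,\quad\sqrt{nL}/s\to b,\quad\Sigma_{jj}^2\to\theta_j\in[0,\infty],\quad\mu_*/s\to\theta_*\ge b,\quad\lambda_*/s\to x_*.$$
Put $\theta=\theta_d=\lim\mu/s$ and $f(w)=w+a+b^2/w$, omitting the last term if $b=0$. The function $f$ is strictly increasing on $[b,\infty)$, and $f(\theta_*)=\max(x_*,a+2b)$. By Lemma 2.3, $\lambda_1(Z)\to x_*$ in probability.

*Step 1: spectral measures.* With $\Gamma=(U:\mathbf EV)$, the Woodbury identity reads
$$(z-A)^{-1}=R+R\Gamma\left[\begin{pmatrix}0&\Sigma^{-1}\\\Sigma^{-1}&-I\end{pmatrix}-\Gamma^{\rm T}R\Gamma\right]^{-1}\Gamma^{\rm T}R.\tag{3.2}$$
Let $z=f(w)\in{\rm i}[4,5]$ with $|w|>b$. By Lemma 2.4, $\Gamma^{\rm T}R\Gamma$ tends to $\operatorname{diag}\big(I/(w+a),\,aI/w\big)$. If this limit is substituted, the bracket splits into $2\times2$ blocks with determinants $1/w-\Sigma_{jj}^{-2}$. Their inverses are bounded uniformly in $\Sigma$. Hence the inverse in (3.2) is $O_P(1)$, and
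$$U^{\rm T}(z-A)^{-1}U\to\operatorname{diag}\Big(\frac{w}{(w+a)(w-\theta_j)}\Big)$$
in probability.

Since $A\ge Z-\mathbf EVV^{\rm T}\mathbf E^{\rm T}\ge-O_P(1)I$, no spectral mass escapes to $-\infty$. So the matrix measure $U^{\rm T}\mathbf 1_{(\cdot)}(A)U$ converges weakly on $(-\infty,+\infty]$, in probability, to $\operatorname{diag}(\mathsf m_{\theta_j})$. Here $\mathsf m_\infty$ is the unit mass at $+\infty$, and for finite $\theta_j$ the measure has the displayed Stieltjes transform.

For real $z>a+2b$ the transform of $\mathsf m_\theta$ is real. Its only singularity there is a pole at $f(\theta)$, present when $\theta>b$, with residue
$$q_\theta=\frac{\theta^2-b^2}{\theta(\theta+a)}.$$
Put $q_\theta=0$ for $\theta\le b$, and $q_\infty=1$. Then $q_\theta$ is non-decreasing in $\theta$, and $q(\mu)\to q_\theta$ unless $a=b=\theta=0$. If $a+b>0$, there is no atom at $a+2b$, because $z-a-2b=(w-b)^2/w$.

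*Step 2: if $a+b>0$, then $\cos^2\Theta\le q_\theta+o_P(1)$.* For $b>0$, the point $a+2b$ lies in the support of the measure with transform $1/(w+a)$. For $b=0$, it lies in the support of the measure with transform $a/w$. Apply Lemma 2.4 to $2d$ orthonormal vectors $u$ in the first case and $v$ in the second. It shows that $\mathbf 1_{(a+2b-\epsilon,\infty)}(Z)$ has rank at least $2d$ with probability tending to $1$.

By (3.1), we then have $\widehat{\mathbf P}\le\mathbf 1_{[a+2b-\epsilon,\infty)}(A)$. Evaluate this on the last column of $U$ and let $\epsilon\to0$.

*Step 3: if $\theta>\theta_*$, then $\cos^2\Theta\ge q_\theta-o_P(1)$.* Take $x_0$ strictly between $f(\theta_*)$ and $f(\theta)$. By (3.1), $\widehat{\mathbf P}\ge\mathbf 1_{(x_0,\infty)}(A)$ with probability tending to $1$. By Step 1, $U^{\rm T}\mathbf 1_{(x_0,\infty)}(A)U\to\operatorname{diag}(q_{\theta_j})$.

*Step 4: if $\theta_*>\max(\theta,b)$, then $\cos^2\Theta=o_P(1)$.* Now $x_*=f(\theta_*)$. Take $x_0$ strictly between $f(\max(\theta,b))$ and $x_*$. On the event $\lambda_d(A)\ge x_0$, the claim follows from $\mathsf m_\theta([x_0,\infty])=0$.

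On the opposite event, $\widehat{\mathbf P}\ge\mathbf 1_{(x_0,\infty)}(A)$. Let $y$ be a unit leading eigenvector of $Z$. The measures with transforms $1/(w+a)$ and $a/w$ vanish near $x_*$, so $\Gamma^{\rm T}y=o_P(1)$. By (3.2), $(z-A)^{-1}y=y/(z-x_*)+o_P(1)$. Thus the spectral measure of $A$ at $y$ concentrates at $x_*$. So on this event $\|\widehat{\mathbf P}y\|=1-o_P(1)$, while $\mathbf P_0^\perp y=o_P(1)$.

*Step 5: conclusion.* Let $a=b=0$. If $\theta>0$, then $q(\mu)\to1$. If $\theta=0$, then $\gamma\sim s$ and $\kappa\to0$, so $\theta_*>0$ by assertion 5, and Step 4 applies. Together with Step 2, this proves assertion 1.

If $\kappa\to\infty$, then $\theta_*=b$ by Lemma 2.3(2). So under the hypothesis of each of assertions 2–4, either Step 3 or Step 4 gives the claim, or $\theta\le\theta_*=b$. In the last case $a+b>0$ by the preceding paragraph. Then $q(\mu)\to0$, and assertion 1 gives the claim. □

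**Theorem 3.2.** *1. If $\mu/\tau\to\infty$ and $\liminf\mu/\Phi_*>1$, then*
$$\|\mathbf P_0^\perp(\delta)-\mathbf P_0^\perp\|=O_P\Big(\frac{\sqrt{L(n+\mu)}}{\mu}\Big)=o_P(1).$$
*2. If $\|\mathbf P_0^\perp(\delta)-\mathbf P_0^\perp\|\to0$ in probability, then $\mu/\tau\to\infty$ and $\liminf\mu/\Phi_*\ge1$.*

*Proof.* 1. We use the notation of the previous proof without division by $s$. Along a subsequence, either $\kappa\to0$ and $\lambda_*\sim\Phi_*$, or $\kappa\ge c$ and $\lambda_*=O(\tau)$. So $\|Z\|=O_P(\mu)$, and $\lambda_{d+1}(A)\le(1-c)\mu$ with probability tending to $1$.

Write $A=\widetilde Z+\widetilde U\Sigma^2\widetilde U^{\rm T}$, where $\widetilde Z=Z-\mathbf EVV^{\rm T}\mathbf E^{\rm T}$ and $\widetilde U=U+\mathbf EV\Sigma^{-1}$. Let $\Pi$ be the projection on the range of $\widetilde U$. By (2.8), both $\|\widetilde U-U\|$ and $\|\Pi-\mathbf P_0^\perp\|$ are $O_P(\sqrt{L/\mu})$, and
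$$\|\widetilde Z\Pi\|\le\|ZU\|+\|Z\|\,\|\Pi-\mathbf P_0^\perp\|+\|\mathbf EV\|^2=O_P\big(\tau+\sqrt{L\mu}\big).$$
Hence $\Pi A\Pi\ge(1-o_P(1))\mu\Pi$. The sine theorem [19] bounds $\|\widehat{\mathbf P}-\Pi\|$ by $\|(I-\Pi)A\Pi\|$ divided by the gap between the spectrum of this compression and $\lambda_{d+1}(A)$. The numerator is at most $\|\widetilde Z\Pi\|$ and the gap is at least $c\mu$, which gives the rate.

2. By Theorem 3.1(1), $q(\mu)\to1$, that is, $\mu/\tau\to\infty$. Suppose that $\mu\le(1-\epsilon)\Phi_*$ along a subsequence. Then $\tau=o(\gamma)$ and $\kappa\to0$ along it. Assertions 3 and 5 of Theorem 3.1 give $\Theta\to\pi/2$, a contradiction. □

**Remark 3.1.** If $K=o(N)$, then $\Phi_*\sim K\rho(m,\ell)$ by (2.2) and (2.4). If $n=o(M\ell)$, then $\Phi_*\sim\ell\max_u\|T_u\|$, an extremal problem of the type found in [12, 13]. If $n\gg M\ell$, then $\Phi_*\sim\sqrt{2m\ell}\max_u\|T_u\|_F$.

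For windows that are not too close to $0$ or $N$, normality can be dropped.

**Proposition 3.1.** *Let the $e_t^{(i)}$ be i.i.d. with a fixed law that has mean $0$, variance $1$ and finite moments of all orders. If $M\ge N^{2/3+\epsilon}$ for some $\epsilon>0$, then Theorems 3.1 and 3.2 hold with the same $\mu_*$ and $\Phi_*$ as in the Gaussian case.*

*Proof.* Relations (2.8) persist with another constant. It remains to transfer Lemma 2.4, Lemma 2.3(3) and the bound $\|Z\|=O_P(\tau+\gamma)$. Let $s\ge\tau+\gamma$. Let $F$ be one of the variables (2.9), or
$$F=(\ln N)^{-2}\ln\operatorname{tr}\exp\big(\pm(\ln N)^2Z/s\big),$$
which is within $1/\ln N$ of $\lambda_1(\pm Z)/s$. Take a function $\varphi$ with three bounded derivatives, and replace the noise variables by Gaussian ones, one at a time.

Differentiation in $e_t^{(i)}$ gives $\|\partial Z\|\le2\|\mathbf E_i\|$, $\|\partial^2Z\|\le2$ and $\|\partial\mathbf Ev\|\le\|v_i\|$, where $v_i$ is the $i$-th block of $v$. Higher derivatives vanish. The first three derivatives of $\ln\operatorname{tr}\exp$ are bounded multilinear forms for the spectral norm.

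The norm $\|\mathbf E_i\|$ is at most the largest modulus of $N$ discrete Fourier sums. By the Rosenthal inequality, for all intermediate collections, each moment of $\|\mathbf E_i\|/\sqrt N$ is at most $N^{o(1)}$ and each moment of $\|\mathbf Ev\|/\sqrt s$ is bounded.

Put $x_i=\sqrt N/s+(\|v_i\|+\|v_i'\|)/\sqrt s$. By the Taylor formula, one replacement changes $\mathbb E\varphi(F)$ by at most $N^{o(1)}(x_i^3+x_i/s)$. Since $s^2\ge mMN/2$, the sum over $i$ and $t$ is at most
$$N^{o(1)}\big(NM^{-3/2}+N^{1/2}M^{-1}+N^{1/4}M^{-3/4}\big)\to0.\qquad\square$$

## 4. ON THE CHOICE OF THE WINDOW LENGTH

We return to Gaussian noise. Fix disjoint closed intervals $I_1,\ldots,I_r\subset(0,1/2)$ of positive length. Let $\mathcal F_N(\rho)$ be the class of signals
$$x_t^{(i)}=\sum_{k=1}^rA_{ik}\cos(2\pi\omega_kt+\varphi_{ik}),\qquad\omega_k\in I_k,\qquad\min_k\frac{N}{4\delta^2}\sum_{i=1}^mA_{ik}^2\ge\rho.$$
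Here $d=2r$, and $\mathbf H$ is a sum of $2r$ complex matrices of rank one. Their normalized left factors, and also their normalized right factors, are asymptotically orthonormal, uniformly over the class (compare [1, Lemma 2.1]). Hence
$$\mu\sim\frac{LK}{4\delta^2}\min_k\sum_iA_{ik}^2.\tag{4.1}$$

Define $\rho_*=\rho(m,\ln N)$, that is,
$$\rho_*-m\ln(1+\rho_*/m)=\ln N.$$
Call a sequence of windows *optimal* if $\Theta\to0$ in probability for every $\epsilon>0$ and every sequence of signals from $\mathcal F_N((1+\epsilon)\rho_*)$. The first assertion below justifies the name.

**Theorem 4.1.** *1. Let $0<\epsilon<1$, and let $\widehat{\mathbf P}$ be any estimator whose values are orthogonal projections of rank $2r$ in $\mathbb R^L$. There are signals in $\mathcal F_N((1-\epsilon)\rho_*)$ for which $\|\widehat{\mathbf P}-\mathbf P_0^\perp\|\to1$ in probability.*

*2. A sequence of windows with $\min(L,K)\to\infty$ is optimal if and only if*
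$$\min\Big(\frac KN+\frac{N}{K\ln N},\ \ \frac LN+\frac{mN}{L\ln N}\Big)\to0.\tag{4.2}$$

*3. Let $M/N\to\alpha\in(0,1/2]$ and $0<\beta<(3-4\alpha)/(3(1-\alpha)^2)$. Then $\Theta\to\pi/2$ in probability for some signals in $\mathcal F_N(\beta\rho_*)$. The bound on $\beta$ exceeds $1$, and it equals $4/3$ for $\alpha=1/2$.*

*Proof.* 1. Let $\delta=1$ and $\rho=(1-\epsilon)\rho_*$. Fix harmonics $2,\ldots,r$ and subtract them from the data. Draw $\omega_1$ uniformly from $I_1\cap N^{-1}\mathbb Z$. At these frequencies, the normalized Fourier coefficients $y_\omega\in\mathbb C^m$ of the noise are independent standard complex Gaussian vectors. The first harmonic adds the vector $B=(\sqrt NA_{i1}e^{{\rm i}\varphi_{i1}}/2)_i$ to $y_{\omega_1}$.

Draw $B$ from the complex Gaussian law with covariance $(\rho/m)I$, conditioned on $\rho\le\|B\|^2\le(1+\epsilon/2)\rho$. This condition has probability at least $c_\epsilon>0$ for all $m$. So the likelihood ratio $\Lambda$ of $y_{\omega_1}$ with respect to pure noise satisfies
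$$\ln\Lambda(y)\le C_\epsilon+\frac{\rho}{m+\rho}\|y\|^2-m\ln(1+\rho/m).$$
Put $J=\rho-m\ln(1+\rho/m)$. Then $\rho^2/(m+\rho)\le2J$, and $J\le(1-\epsilon)\ln N$ by convexity. Since $\|y_{\omega_1}\|^2\le m+(1+\epsilon/2)\rho+O_P(\sqrt{m+\rho})$, we get
$$\ln\Lambda(y_{\omega_1})\le(1-\epsilon^2)\ln N+O_P(\sqrt{\ln N}).$$
Thus, under pure noise, $\Lambda\mathbf 1\{\Lambda>N^{1-\epsilon^2/2}\}$ has mean $o(1)$. The rest of $\Lambda$ has second moment at most $N^{1-\epsilon^2/2}$.

Split $I_1$ into a fixed number $D$ of equal cells. By the last two bounds, the average of $\Lambda(y_\omega)$ over each cell tends to $1$ in $L^1$ under pure noise. Therefore any data-dependent list of at most $k$ cells contains $\omega_1$ with probability at most $k/D+o(1)$.

List the cells that contain some $\omega$ with $\|\widehat{\mathbf P}P_\omega\|^2\ge\eta$, where $P_\omega$ is as in Section 2.3. Vectors $P_\omega$ taken from non-adjacent cells are asymptotically orthonormal. So for large $N$ the list has at most $8r/\eta$ cells. It contains $\omega_1$ whenever $1-\|\widehat{\mathbf P}-\mathbf P_0^\perp\|^2\ge\eta$. As $D$ and $\eta$ are arbitrary, the mean of $1-\|\widehat{\mathbf P}-\mathbf P_0^\perp\|^2$ over signal and noise tends to $0$. Assertion 1 follows.

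3. Here $\kappa\to0$ and $\rho(m,\ell)\sim\rho_*$. Put $\bar\mu=LK\rho_*/N$. By (2.2) and (2.4),
$$\liminf\frac{\Phi_*}{\bar\mu}\ge\frac1{1-\alpha}\Big(1-\frac{\alpha}{3(1-\alpha)}\Big)=\frac{3-4\alpha}{3(1-\alpha)^2}.$$
Apply (4.1) and assertions 3 and 5 of Theorem 3.1.

2. By (4.1) and Theorem 3.2, optimality means that $\bar\mu/\tau\to\infty$ and $\limsup\Phi_*/\bar\mu\le1$. We compare this with (4.2) along subsequences. If $M/N\to\alpha>0$, both properties fail. Two cases remain, and in both we use $\rho_*\asymp\ln N+\sqrt{m\ln N}$.

Let $K=o(N)$. Then $\bar\mu\sim K\rho_*\ge\Phi_*$ by (2.2). Since $\tau/K=L/K+\sqrt{mL/K}$, we have $\bar\mu/\tau\to\infty$ exactly when $L/K=o(\ln N)$. This is (4.2).

Let $L=o(N)$. Then $\bar\mu\sim L\rho_*$, and (4.2) means that $\sigma=mK/(L\ln N)\to0$. We may assume that $\sigma$ has a limit in $[0,\infty]$.

If $\sigma\to0$, then (2.1) gives $\Phi_*\le(1+\sqrt{2\sigma})L\ln N$. Also $\tau=o(L\ln N)$ and $\rho_*\ge\ln N$. So the windows are optimal.

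If $\sigma\to\infty$, then
$$\Phi_*^2/\bar\mu^2\ge c\,\frac{\ell}{\ln N}\min(\sigma,K/L)\to\infty,$$
as is seen by considering $L\ge\sqrt N$ and $L<\sqrt N$ separately. The windows are not optimal.

Finally, let $\sigma\to\sigma_0\in(0,\infty)$. Then $m=o(\ln N)$ and $\rho_*\sim\ln N\sim\ell$. Take the constant unit vector $u$ and a small $\eta>0$. In $\{0,\ldots,K-1\}$ choose $k\ge\eta K/(2L)$ intervals of length $\lceil L/\eta\rceil$, separated by gaps of length $L$. The compression of $T_u$ to the span of their indicators is diagonal, with entries at least $(1-\eta)L$ by (2.4).

With $\eta'=\eta\sigma_0/3$ we have $mk\ge\eta'\ell$ for large $N$. Lemma 2.1(2) and the equation defining $\rho$ give
$$\Phi_*\ge(1-\eta)L\rho(mk,\ell)\ge(1-\eta)\big(1+\eta'\ln(1+1/\eta')\big)L\ell.$$
For small $\eta$ the coefficient of $L\ell$ exceeds $1$, so the windows are not optimal. □

**Remark 4.1.** The window $L=N-\lceil N/\sqrt{\ln N}\rceil$ is optimal for every sequence $m=m(N)$. Short windows $L=o(N)$ can be optimal only if $m=o(\ln N)$.

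The bound for arbitrary estimators also shows that partial jumps occur in Theorem 3.1.

**Corollary 4.1.** *If $\kappa\to\kappa_0\in(0,2)$, then for any $m=m(N)$*
$$\frac{2-\kappa_0}{2+2\kappa_0}\le\liminf q(\mu_*)\le\limsup q(\mu_*)<1.$$

*Proof.* Here $M=K=o(N)$ and $\gamma\asymp\tau$. Lemma 2.3 gives $\mu_*=O(\tau)$, which proves the last inequality.

Since $\rho_*\ge\max(\ell,\sqrt{2m\ell})$, we have $(K\rho_*)^2\ge2nL/\kappa$ and $K\rho_*\ge L/\kappa$. Hence $q(K\rho_*)\ge(1-\kappa/2)/(1+\kappa)$. Suppose that $\mu_*\le(1-2\epsilon)K\rho_*$ along a subsequence, with $\epsilon$ small. By (4.1) and Theorem 3.1(2), $\cos^2\Theta$ is then bounded away from $0$ in probability for all signals in $\mathcal F_N((1-\epsilon)\rho_*)$. This contradicts Theorem 4.1(1). So $\mu_*\ge(1-o(1))K\rho_*$, and the first inequality follows. □
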